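# A Sharp Topological Bound for the Pessimistic Interdiction of Active Special Arcs in the Maximum Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the pessimistic interdiction problem of Lopes da Silva, Sharkey, and Song (2025), in which a leader removes arcs so that few special arcs can carry flow in a maximum flow. Their exactness theorem uses a big-M parameter equal to the number of special arcs, multiplied by a common denominator when the capacities are rational. We give a mixed-integer linear reformulation of linear size whose parameter does not depend on the capacities. It is exact for all nonnegative real capacities and all interdictions if and only if this parameter is at least a topological invariant $h$, the *ladder number*. This number never exceeds the number of special arcs or of nodes. In a layered network with all special arcs between two consecutive layers, it is smaller than the size of either layer. We show that $h=0$ exactly when reachability alone always decides which special arcs can be active. For integer capacities, we also obtain the dual bounds that were missing for linearizing the earlier reformulation. Finally, for a fixed network whose arcs may be replaced by parallel copies, the problem is polynomial if $h=0$. Otherwise, with $m$ arcs and data encoded in binary, it is NP-hard to approximate within $m^{1-\varepsilon}$.

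**Keywords:** pessimistic bilevel optimization • network interdiction • big-M parameters • Wheatstone network • computational complexity

## 1. Introduction

We are concerned with an interdiction game in which the two players measure different things. The follower sends a maximum flow from a source $s$ to a sink $t$. The leader, who first removes arcs under a budget, counts the arcs of a special set $\mathcal A$ that are *active*, meaning that they carry positive flow. Lopes da Silva et al. (2025) introduced this game to model the disruption of trafficking operations, where special arcs stand for the people affected. In the pessimistic variant, which is our subject, the follower breaks ties by activating as many special arcs as possible.

A small example shows the difficulty. Take nodes $s,0,1,t$, ordinary arcs $(s,0),(s,1),(0,t),(1,t)$, and the special arc $(1,0)$, all of capacity one. The only maximum flow leaves $(1,0)$ empty, although this arc lies on an $s$–$t$ path. Now raise the capacity of $(s,1)$ to $1+\epsilon$, where $0<\epsilon\le1$. The special arc can become active, but with at most $\epsilon$ units of flow. Thus reachability does not decide activity, and a model that recognizes active arcs by a flow of at least $1/M$ needs $M\ge1/\epsilon$.

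The two structural theorems of Lopes da Silva et al. (2025) reflect these obstacles. Their Theorem 5 shows that the threshold $1/M$ is valid for $M\ge\rho|\mathcal A|$, where $\rho$ is a common denominator of the capacities. Their Theorem 6 and its corollary show that reachability does decide activity when all special arcs enter $t$ or all leave $s$.

We strengthen both theorems with a single result. Instead of detecting active arcs by their flow, we certify inactive arcs by a drop in node potential, and we determine exactly how much potential is needed between $s$ and $t$. The answer is the ladder number $h$ of Section 3.2. In the example, $h=1$ whatever the value of $\epsilon$.

Our contributions are the following.

1. We give a linear system with a parameter $K$ that describes the pessimistic response, for all nonnegative real capacities and all interdictions, if and only if $K\ge h$ (Theorem 1). It yields a mixed-integer linear program whose only integer variables are the interdiction decisions. On $n$ nodes, $h\le\min\{|\mathcal A|,n-2\}$, and no factor $\rho$ appears. On some layered networks that require $M\ge\rho|\mathcal A|$, we have $h=\sqrt{|\mathcal A|}-1$.

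2. We show that reachability always decides activity if and only if $h=0$. For acyclic networks, this means that no special arc lies on the bridge of a Wheatstone subnetwork (Theorem 2). We deduce the exact class of networks on which the tailored method of Lopes da Silva et al. (2025) evaluates every interdiction correctly for all positive capacities.

3. We solve the problem in polynomial time when $h=0$ and the treewidth is bounded (Theorem 3). For a fixed network whose arcs may be replaced by parallel copies, with data in binary, $h=0$ is also necessary for polynomial solvability unless $\mathrm P=\mathrm{NP}$ (Theorem 4).

4. For integer capacities and $M\ge|\mathcal A|$, we bound the continuous variables in the bilinear terms of the earlier reformulation, which its authors had left open. The bound $Mh$ on the strong duality multiplier is best possible for every network (Theorem 5).

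Section 2 reviews related work, and Section 3 states the problem and defines ladders. Section 4 contains the structural and complexity results, Section 5 the reformulations, and Section 6 our conclusions.

## 2. Literature Review

We review three lines of work: the problem itself, big-M parameters, and the influence of topology on flows.

### 2.1. Interdiction of Active Special Arcs

Wood (1993) formulated the maximum flow network interdiction problem (MFNIP) as an integer program and proved it hard by reductions from knapsack and clique problems. We borrow his treatment of interdicted arcs in dual constraints and the basic gadgets of both reductions.

The closest work is Lopes da Silva et al. (2025). In addition to the theorems above, they solve Single-Layer networks in polynomial time and prove NP-hardness for Two-Layer networks. They derive a single-level reformulation with bilinear terms and a second one based on Zeng (2020). They also show that $M=\rho|\mathcal A|$ cannot be lowered in the worst case. Our smaller parameter is consistent with this because it belongs to a different system of constraints.

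### 2.2. Big-M Parameters in Bilevel Optimization

Pineda and Morales (2019) show that tuning big-M values by trial and error can produce suboptimal solutions. Kleinert et al. (2020) show that verifying such values is hard, and Buchheim (2023) computes valid values of polynomial encoding length for linear bilevel problems. Croella et al. (2026) characterize the smallest valid penalties for shortest-path interdiction with multiple pairs. Their penalties depend on lengths, costs, and the budget, whereas our parameter depends only on the graph and the special set.

### 2.3. Network Topology and Maximum Flows

By strict complementarity (Goldman and Tucker 1956), one dual solution can certify all variables that vanish on an optimal face, and Freund et al. (1985) identify such variables with one linear program. For maximum flows, this information is contained in the residual network (Picard and Queyranne 1980). Our certificates rest on these ideas and resemble the ordering constraints of Miller et al. (1960). What is new is the exact size that the certificate must have.

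The Wheatstone network is the classical obstruction to being series-parallel (Duffin 1965, Valdes et al. 1982). Cenciarelli et al. (2016) show that a graph admits a saturating flow that is not maximum, for some capacities, exactly when a walk crosses a so-called connected cut twice. In acyclic graphs they identify this with the presence of a Wheatstone subnetwork. Our ladders of order one are a version of their condition for prescribed arcs.

## 3. Problem Statement

Let $G=(N,A)$ be a directed network with $n$ nodes and $m$ arcs. Parallel arcs are allowed and loops are not. No arc enters $s$ or leaves $t$. Paths and cycles are directed and repeat no node, whereas walks may repeat nodes. Each arc $a$ has a finite real capacity $u_a\ge0$ and an interdiction cost $r_a\ge0$. The budget is $R\ge 0$, and $\mathcal A\subseteq A$ is the nonempty set of special arcs.

### 3.1. The Pessimistic Bilevel Optimization Problem

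Let $\Gamma=\{\gamma\in\{0,1\}^A:\sum_a r_a\gamma_a\le R\}$. For $\gamma\in\{0,1\}^A$, let $X(\gamma)$ be the set of vectors $x$ that satisfy $0\le x_a\le u_a(1-\gamma_a)$ and conserve flow outside $\{s,t\}$. As in the original model, flow on cycles is permitted. We write $\operatorname{val}(x)$ for the flow into $t$ and $F=F(\gamma)$ for its maximum. A *cut* is a node set containing $s$ but not $t$.

Let $H$ be the subnetwork of arcs with $u_a(1-\gamma_a)>0$, and let $H^\circ$ be $H$ with a return arc $(t,s)$ added. An arc of capacity zero behaves like an interdicted arc. Our lower bounds therefore also hold with positive capacities, at a suitable interdiction.

An arc is *live* if it is active in some maximum flow, and *dead* otherwise. Let $P(\gamma)$ be the number of live special arcs. An average of maximum flows activates all live arcs at once, so the pessimistic problem is
$$\min_{\gamma\in\Gamma}P(\gamma).\tag{1}$$
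The *threshold model* of Lopes da Silva et al. (2025) represents $P(\gamma)$ as
$$\max\Big\{\sum_{a\in\mathcal A}z_a:\ x\in X(\gamma),\ \operatorname{val}(x)\ge F(\gamma),\ x_a\ge z_a/M\ (a\in\mathcal A),\ z\in\{0,1\}^{\mathcal A}\Big\}.\tag{2}$$

### 3.2. The Ladder Number

Consider a partition of $N$ into *tiers* $V_0,\dots,V_k$, with $k\ge1$, $s\in V_0$, and $t\in V_k$. An $s$–$t$ path is *rising* if the tier index never decreases along it. A *link* is a sequence of distinct nodes of one tier, possibly a single node, in which each step either follows an arc forward or follows an arc of some rising path backward.

**Definition 1.** A *ladder of order $k$* consists of such a partition and special arcs $e_p=(i_p,j_p)$, $p=1,\dots,k$, called *rungs*, such that:

- $i_p\in V_p$ and $j_p\in V_{p-1}$ for each $p$;
- there are links from $t$ to $i_k$, from $j_{p+1}$ to $i_p$ for $1\le p<k$, and from $j_1$ to $s$.

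The *ladder number* $h=h(G,\mathcal A)$ is the largest order of a ladder, or zero if there is none.

Since no arc leaves $t$, the link from $t$ starts with a backward step, so every ladder has a rising path. Merging $V_1,\dots,V_k$ turns any ladder into one of order one.

Let $d$ be the largest number of special arcs on a path of $G$. For $B\subseteq A$, let $\nu(B)$ be the largest number of arcs of $B$ with distinct tails and distinct heads. This is a bipartite matching number. Let $\mathcal A'$ be the set of special arcs incident with neither $s$ nor $t$. A network is *layered* if $N$ is partitioned into layers, the first being $\{s\}$ and the last $\{t\}$, and every arc goes from a layer to the next. It is *complete* if all such arcs are present.

**Proposition 1.**

(i) *We have $h\le\nu(\mathcal A')\le\min\{|\mathcal A|,n-2\}$ and $d\le\nu(\mathcal A)$.*

(ii) *Suppose that $G$ is layered and all special arcs go from layer $B_1$ to layer $B_2$. Let $w=\min\{|B_1|,|B_2|\}$. Then $d=1$ and $h\le w-1$. If $G$ is complete and all arcs from $B_1$ to $B_2$ are special, then $h=w-1$.*

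**Proof.** (i) Rungs have distinct tails and distinct heads, as do the arcs of a path. A rung cannot leave $s\in V_0$ or enter $t\in V_k$, so it belongs to $\mathcal A'$.

(ii) Clearly $d=1$. In a ladder of order $k$, the tails of the rungs are nodes of $B_1$ in $V_1,\dots,V_k$. The link from $j_1\in B_2$ to $s$ visits another node of $B_1$, in $V_0$. Hence $|B_1|\ge k+1$, and symmetrically $|B_2|\ge k+1$.

In the complete case with $k=w-1\ge1$, choose distinct $a_0,\dots,a_k\in B_1$ and $b_0,\dots,b_k\in B_2$, and put $a_p,b_p$ in $V_p$. Put the other nodes of $B_1$ and all earlier layers in $V_0$, and the remaining nodes in $V_k$. Each arc $(a_p,b_p)$ lies on a rising path. These paths, followed backward, supply the links for the rungs $(a_p,b_{p-1})$. $\square$

**Example 1.** Take nodes $s,t,0,\dots,k$, ordinary arcs $(s,p)$ and $(p,t)$ for $0\le p\le k$, and special arcs $(p,p-1)$ for $1\le p\le k$. Placing node $p$ in $V_p$ gives a ladder, so $h=|\mathcal A|=k$, while $m=3k+2$. The network of Section 1 is the case $k=1$.

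## 4. Theoretical Analysis

We first relate the ladder number to optimal node potentials. We then describe the networks with $h=0$, and we close with the consequences for complexity.

### 4.1. Properties of Optimal Potentials for the Pessimistic Problem

This section builds up to our main result, Theorem 1. We use standard facts on flow decomposition and minimum cuts from Ahuja et al. (1993).

Fix $u$, $\gamma$, and a maximum flow $x$ that is a nonnegative combination of $s$–$t$ paths. The residual network has a *forward copy* of each arc of $H$ with $x_a<u_a$ and a reversed *backward copy* of each arc with $x_a>0$. We write $v\leadsto w$ if it has a walk, possibly empty, from $v$ to $w$.

**Lemma 1.** *An arc $a=(i,j)$ of $H$ is live if and only if $x_a>0$ or $j\leadsto i$.*

**Proof.** Suppose that $x_a=0$. If $j\leadsto i$, then pushing flow around a residual cycle through $a$ activates $a$ and preserves the flow value. Conversely, if $y$ is a maximum flow with $y_a>0$, then $y-x$ decomposes into residual cycles, one of which contains $a$. $\square$

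Give *weight* one to the forward copy of every dead special arc of $H$, and weight zero to all other residual arcs. By Lemma 1, every closed residual walk has weight zero.

Let $U$ be the set of nodes other than $t$ that cannot be reached from $s$ in $H$. Let $W$ be the set of nodes other than $s$ that can be reached from $s$ but cannot reach $t$ in $H$. Let $C=N\setminus(U\cup W)$. Then $s,t\in C$, and every arc with $x_a>0$ has both ends in $C$.

**Lemma 2.**

(i) *No arc of $H$ and no residual arc enters the set $U$ or leaves the set $W$.*

(ii) *If $F=0$, then $C=\{s,t\}$ and no arc of $H$ has both ends in $C$. If $F>0$, then $t\leadsto v\leadsto s$ for all $v\in C$.*

**Proof.** Part (i) follows from the definitions, because no arc enters $s$ or leaves $t$ and backward copies lie within $C$. The case $F=0$ holds because $H$ then has no $s$–$t$ path.

Let $F>0$ and $v\in C$. Follow a path of $H$ from $v$ toward $t$ until it first meets a node on a flow path. The arcs used carry no flow, so they are residual. Following that flow path backward then leads to $s$. The proof of $t\leadsto v$ is symmetric. $\square$

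In particular, a residual walk between nodes of $C$ stays in $C$.

**Lemma 3.** *An arc of $H$ is live if and only if it lies on a cycle of $H^\circ$ and enters no minimum cut. If a dead arc lies on a cycle of $H^\circ$, then $F>0$ and both its ends are in $C$.*

**Proof.** A maximum flow, extended to the return arc, is a circulation, and it vanishes on the arcs entering a minimum cut. This proves necessity.

Now let $(i,j)$ be dead and lie on a cycle of $H^\circ$. By Lemma 2(i), the cycle lies within one of $U$, $W$, and $C$. Within $U$ or $W$ it would be residual, contradicting Lemma 1. Thus $i,j\in C$, and so $F>0$, $t\leadsto i$, and $j\leadsto s$. The set $S=\{v:j\leadsto v\}$ contains $s$. It does not contain $i$, and therefore does not contain $t$. No residual arc leaves $S$, so $S$ is a minimum cut, and $(i,j)$ enters it. $\square$

The next lemma bounds a quantity that depends on the capacities by one that does not.

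**Lemma 4.** *Every residual walk from $t$ to $s$ has weight at most $h$.*

**Proof.** If $F=0$, there is no such walk. Otherwise, for $v\in C$, let $\ell(v)$ be the largest weight of a residual walk from $v$ to $s$, and let $k=\ell(t)$. Since closed walks have weight zero, these maxima are attained by paths and $\ell(s)=0$. Lemma 2(ii) gives $0\le\ell(v)\le k$. Every residual arc $(v,w)$ of weight $c$ within $C$ satisfies
$$\ell(v)\ge\ell(w)+c.\tag{3}$$

Suppose that $k\ge1$. Put each $v\in C$ in tier $V_{\ell(v)}$, and put $U\cup W$ in $V_0$. By (3) for backward copies, all flow paths are rising. Hence every backward copy reverses an arc of a rising path.

Along a residual $t$–$s$ path of weight $k$, all inequalities (3) are tight. Its $k$ arcs of weight one are therefore special arcs that each descend one tier. The pieces of the path before, between, and after them stay within tiers, so they are links. We have found a ladder of order $k$, and thus $k\le h$. $\square$

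**Lemma 5.** *For every $K\ge h$ there is $\pi:N\to[-d,K+d]$ with $\pi_s=0$, $\pi_t=K$, and $0\le\pi\le K$ on $C$, such that every residual arc $(v,w)$ of weight $c$ satisfies $\pi_v\ge\pi_w+c$. If $K$ is an integer, then $\pi$ is integral.*

**Proof.** We first define $\pi$ on $C$. If $F=0$, set $\pi_s=0$ and $\pi_t=K$. If $F>0$, take $\ell$ and $k\le h$ from the preceding proof. Set $\pi_v=\ell(v)+K-k$ if $v\leadsto t$, and $\pi_v=\ell(v)$ otherwise. Since $x$ is maximum, $s\not\leadsto t$, so $\pi_s=0$. If $(v,w)$ is residual and $w\leadsto t$, then $v\leadsto t$. Hence (3) gives the required inequalities within $C$.

For $v\in U$, let $\pi_v-K$ be the largest weight of a residual walk that starts at $v$ and has all its nodes, except possibly the last, in $U$. For $v\in W$, let $-\pi_v$ be the largest weight of a residual walk that ends at $v$ and has all its nodes, except possibly the first, in $W$. These maxima are attained by paths of forward copies, so they lie in $[0,d]$.

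By Lemma 2(i), a residual arc $(v,w)$ that is not within $C$ falls into one of three cases.

- If $v,w\in U$ or $v,w\in W$, the inequality follows by extending a walk with this arc.
- If $v\in U$ and $w\notin U$, then $\pi_v\ge K+c$ and $\pi_w\le K$.
- If $v\in C$ and $w\in W$, then $\pi_v\ge0$ and $\pi_w\le-c$. $\square$

Conversely, every ladder is realized by some capacities.

**Lemma 6.** *For every ladder there are integer capacities $u\ge0$ such that the following holds at $\gamma=0$. All rungs are dead and lie on cycles of $H^\circ$, and some integral maximum flow has a residual $t$–$s$ path through all rungs.*

**Proof.** Let $x$ be the sum of the incidence vectors of all rising paths. Set $u_a=x_a$ if $a$ goes to a higher tier, and $u_a=x_a+1$ otherwise. For $1\le p\le k$, the arcs leaving $V_0\cup\dots\cup V_{p-1}$ are saturated and the arcs entering it are empty. So $x$ is maximum, this set is a minimum cut, and $e_p$ is dead.

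Arcs within tiers and rungs are unsaturated, and arcs of rising paths carry flow. The links and rungs thus form a residual $t$–$s$ path, which stays in $C$. Therefore, in $H$, the tail of each rung is reachable from $s$ and its head can reach $t$. Each rung lies on a closed walk of $H^\circ$, and hence on a cycle. $\square$

For $K\ge0$ and $D\ge K+2d+1$, consider the following system in $(x,\pi,\beta,z)$, where $x$ is now a variable:
$$
\begin{aligned}
&x\in X(\gamma),\quad \pi_s=0,\quad \pi_t=K, &&&&\text{(4a)}\\
&\textstyle\sum_{a\in A}u_a\beta_a\le K\operatorname{val}(x), &&&&\text{(4b)}\\
&\pi_i-\pi_j+\beta_a+D\gamma_a\ge0, &&a=(i,j)\in A\setminus\mathcal A, &&\text{(4c)}\\
&\pi_i-\pi_j+\beta_a+D\gamma_a\ge1-z_a, &&a=(i,j)\in\mathcal A, &&\text{(4d)}\\
&\beta\ge0,\quad z\in[0,1]^{\mathcal A}. &&&&\text{(4e)}
\end{aligned}
$$
Let $Z_K(u,\gamma)$ be the projection of its solution set onto $z$.

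**Theorem 1.** *Let $K\ge0$ and $D\ge K+2d+1$.*

(i) *For all real $u\ge0$ and all $\gamma\in\{0,1\}^A$, every $z\in Z_K(u,\gamma)$ equals one on all live special arcs.*

(ii) *If $K\ge h$, then for all such $u$ and $\gamma$,*
$$Z_K(u,\gamma)=\{z\in[0,1]^{\mathcal A}:z_a=1\text{ for every live special arc }a\}.$$

(iii) *If $K<h$, there are integer capacities $u\ge0$ for which every $z\in Z_K(u,0)$ satisfies $\sum_a z_a\ge P(0)+h-K$.*

**Proof.** (i) Take a solution of (4). For $a=(i,j)$ in $H$, put $\sigma_a=\pi_i-\pi_j+\beta_a$. Then $\sigma_a\ge0$, and $\sigma_a\ge1-z_a$ if $a$ is special. Let $y$ be any maximum flow. Conservation gives $\sum_{a=(i,j)}y_a(\pi_j-\pi_i)=KF$, so by (4b),
$$\sum_{a\in H}y_a\sigma_a+\sum_{a\in A}(u_a-y_a)\beta_a=\sum_{a\in A}u_a\beta_a-KF\le0.$$
All terms on the left are nonnegative. Hence, for every arc $a$ of $H$,
$$y_a>0\ \Rightarrow\ \sigma_a=0,\qquad y_a<u_a\ \Rightarrow\ \beta_a=0.\tag{5}$$
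The first implication gives $z_a=1$ on every live special arc.

(ii) Increasing $z$ within $[0,1]^{\mathcal A}$ preserves feasibility. By (i), it therefore suffices to show that the indicator vector $z$ of the live special arcs is feasible. Take $x$ and $\pi$ as in Lemma 5, and set
$$\beta_a=\max\{0,\pi_j-\pi_i\}\ \text{ for }a=(i,j)\in H,\qquad \beta_a=D(1-\gamma_a)\ \text{ for }a\notin H.$$
Outside $H$ we have $\beta_a+D\gamma_a=D$, so (4c) and (4d) hold because potentials differ by at most $D-1$. In $H$ we have $\sigma_a\ge0$. A dead special arc of $H$ has a forward copy of weight one, so it has $\sigma_a\ge1$. Thus (4c) and (4d) hold there too.

Let $a=(i,j)$ be in $H$. By Lemma 5, $\pi_j>\pi_i$ implies $x_a=u_a$, and $\pi_j<\pi_i$ implies $x_a=0$. So $u_a\beta_a=x_a(\pi_j-\pi_i)$. Outside $H$ both sides of this equation vanish. Summing over all arcs gives (4b) with equality.

(iii) Apply Lemma 6 to a ladder of order $h$, and call the resulting flow $y$. Take any solution of (4) and follow the residual $t$–$s$ path of $y$. By (5), the potential drops by $\sigma_a\ge0$ on a forward copy of $a$ and by $\beta_a\ge0$ on a backward copy. Therefore
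$$K=\pi_t-\pi_s\ge\sum_{p=1}^h\sigma_{e_p}\ge h-\sum_{p=1}^h z_{e_p}.$$
The rungs thus contribute at least $h-K$ to $\sum_a z_a$. They are dead, and by (i) the live special arcs contribute a further $P(0)$. $\square$

**Remark 1.** Take the complete layered network of Proposition 1(ii), with $|B_1|=|B_2|=w$ and a layer consisting of one node between $s$ and $B_1$. Give the arc leaving $s$ capacity $1/\rho$, for a positive integer $\rho$, and give all other arcs capacity one. All $w^2$ special arcs are live, and they share $1/\rho$ units of flow. The threshold model (2) needs $M\ge\rho w^2$, whereas (4) is exact with $K=w-1$ and $D=w+2$.

### 4.2. Analysis of Networks with Ladder Number Zero

We now determine how far the reachability criterion for special arcs at $s$ or at $t$ extends.

Call $e=(i,j)$ a *Wheatstone arc* if there is an $s$–$t$ path $Z$ with the following two properties. First, $Z$ visits distinct nodes $v_1,v_2,v_3,v_4$ in this order and traverses $e$ between $v_2$ and $v_3$. Second, there are node-disjoint paths from $v_1$ to $v_3$ and from $v_2$ to $v_4$, called *chords*, whose inner nodes avoid $Z$. We write $Z[v,w]$ for the subpath of $Z$ from $v$ to $w$.

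**Theorem 2.** *The following statements are equivalent.*

(a) *$h=0$.*

(b) *For all $u$ and $\gamma$, the live special arcs are exactly the special arcs on cycles of $H^\circ$.*

*If $G$ is acyclic, they are also equivalent to the following statement, which can then be tested in polynomial time.*

(c) *No special arc is a Wheatstone arc.*

**Proof.** Lemma 6 shows that (b) implies (a). If (b) fails, Lemma 3 gives a dead special arc $(i,j)$ of $H$ with $i,j\in C$ and $F>0$. As $t\leadsto i$ and $j\leadsto s$, some residual $t$–$s$ walk has positive weight. Lemma 4 gives $h\ge1$.

Let $e=(i,j)$ be a special Wheatstone arc. Let $V_0$ consist of the nodes of $Z[s,v_1]$, $Z[j,v_3]$, and the first chord, and let $V_1=N\setminus V_0$. The two $s$–$t$ paths obtained by shortcutting $Z$ along one chord are rising. A link leads from $j$ forward to $v_3$ and then backward along the first of these paths to $s$. Another leads from $t$ backward along the second path to $v_2$ and then forward to $i$. Thus (a) implies (c).

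Conversely, let $G$ be acyclic, and let $e=(i,j)$ be the rung of a ladder of order one. Let $v$ be the first node of the link from $j$ to $s$ that lies on a rising path, say $Y$. Let $v'$ be the last node of the link from $t$ to $i$ that lies on a rising path, say $Y'$. The link pieces from $j$ to $v$ and from $v'$ to $i$ use only forward steps.

Concatenate $Y'[s,v']$, the piece from $v'$ to $i$, the arc $e$, the piece from $j$ to $v$, and $Y[v,t]$. Since $G$ is acyclic, the result is a path $Z$. Its nodes form four consecutive nonempty blocks $Z_1\subseteq V_0$, $Z_2\subseteq V_1$, $Z_3\subseteq V_0$, and $Z_4\subseteq V_1$, and $e$ leads from $Z_2$ to $Z_3$.

The path $Y[s,v]$ runs within $V_0$ from $Z_1$ to $Z_3$. It therefore has a subpath from $Z_1$ to $Z_3$ with no inner node on $Z$. Likewise, $Y'[v',t]$ has such a subpath from $Z_2$ to $Z_4$ within $V_1$. These subpaths lie in different tiers, so they are disjoint chords, and $e$ is a Wheatstone arc.

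To test (c), enumerate $e,v_1,\dots,v_4$. It remains to find at most eight internally disjoint paths with prescribed ends. For any fixed number of paths, this takes polynomial time in acyclic graphs (Fortune et al. 1980). $\square$

By Proposition 1(i), statement (b) holds whenever every special arc is incident with $s$ or $t$. This contains Theorem 6 and Corollary 3 of Lopes da Silva et al. (2025), and it allows both kinds of special arcs at once. Statement (b) also holds for every special set in a two-terminal series-parallel network, because such networks are acyclic and contain no Wheatstone subdivision (Duffin 1965, Valdes et al. 1982).

The *MFNIP method* of Lopes da Silva et al. (2025) assigns capacity one to special arcs and infinite capacity to the others. It then minimizes the resulting maximum flow value $\hat F(\gamma)$ over $\Gamma$.

**Corollary 1.** *We have $\hat F(\gamma)=P(\gamma)$ for all positive capacities and all $\gamma\in\{0,1\}^A$ if and only if $h=0$, every $s$–$t$ path contains exactly one special arc, and no cycle of $G$ contains a special arc.*

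**Proof.** Interdicting everything outside a single path or cycle shows that the last two conditions are necessary. Assume that they hold. A special arc then lies on a cycle of $H^\circ$ exactly when it lies on an $s$–$t$ path of $H$. In the modified network, we can send one unit along such a path for each of these arcs. No larger flow exists, because these arcs meet every $s$–$t$ path. So $\hat F(\gamma)$ counts the special arcs on cycles of $H^\circ$. These include all live special arcs, and the claim follows from Theorem 2. $\square$

For networks with cycles, the following result explains why we rely on the bounds of Proposition 1 instead of computing $h$.

**Proposition 2.** *Deciding whether $h\ge1$ is NP-hard, even when $|\mathcal A|=1$.*

**Proof.** Given a digraph with distinct nodes $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether it has node-disjoint $s_1$–$t_1$ and $s_2$–$t_2$ paths (Fortune et al. 1980). Add nodes $s,t,i,j$, ordinary arcs $(s,s_1),(t_1,j),(j,i),(i,s_2),(t_2,t)$, and the special arc $(i,j)$. The two paths exist exactly when some $s$–$t$ path uses $(j,i)$.

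Such a path gives a ladder: its nodes up to $j$ form $V_0$, all other nodes form $V_1$, and the links follow the path backward. Conversely, in a ladder the only arc out of $j$ leaves $V_0$. The link from $j$ must therefore start with a backward step. Hence a rising path visits $j$, and it continues along $(j,i)$. $\square$

### 4.3. Complexity Analysis

In this section all data are rational and encoded in binary. The first theorem extends the polynomial case of Single-Layer networks. It covers all two-terminal series-parallel networks, since they have treewidth at most two.

**Theorem 3.** *For every fixed $q$, Problem (1) is solvable in polynomial time on networks with $h=0$ whose underlying undirected graph has treewidth at most $q$.*

**Proof.** Call $(\gamma,\pi)$ *admissible* if $\pi:N\to\{-d,\dots,d\}$, $\pi_s=\pi_t=0$, and $\pi_i\ge\pi_j$ on every arc $(i,j)$ of $H$. Its *count* is the number of special arcs of $H$ with $\pi_i=\pi_j$. An admissible $\pi$ is constant on each cycle of $H^\circ$, so the count is at least $P(\gamma)$ by Lemma 3.

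Conversely, apply Lemma 5 with $K=0$. Arcs carrying flow lie within $C$, where $\pi=0$, and all other arcs of $H$ are residual. The pair is thus admissible. The potential drops strictly on dead special arcs of $H$, so the count is $P(\gamma)$. Both arguments remain valid with $d$ replaced by its upper bound $n$.

It remains to compute, for each count, the least interdiction cost of an admissible pair. Take a nice tree decomposition of width at most $q$ in which each arc is introduced once (Cygan et al. 2015, Chapter 7). For each bag, each assignment of potentials to the bag, and each count, store the least cost incurred on the arcs introduced so far. Introducing a node lists its allowed potentials. Introducing an arc compares interdicting it with keeping it, if keeping it is admissible. Forgetting a node minimizes over its potential, and a join minimizes over the ways to split the count. Each table has at most $(2n+1)^{q+1}(|\mathcal A|+1)$ entries. The answer is the smallest count with cost at most $R$. $\square$

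A *multiple* of $(G,\mathcal A)$ is obtained by replacing each arc with any number of parallel copies, possibly none. The copies of special arcs are special. Capacities, costs, and the budget are part of the input.

**Theorem 4.** *Fix $(G,\mathcal A)$. If $h=0$, then Problem (1) is solvable in polynomial time on the multiples of $(G,\mathcal A)$. If $h\ge1$, then for every fixed $\varepsilon\in(0,1)$ it is NP-hard to approximate on these multiples within $m^{1-\varepsilon}$, where $m$ is the number of arcs of the multiple.*

**Proof.** A ladder in a multiple gives a ladder in $G$, and multiples have a fixed number of nodes. So the first claim follows from Theorem 3.

Let $h\ge1$. We first find an arc whose capacity switches a special arc between dead and live. By Lemma 6, there is a subnetwork $H$ with positive integer capacities in which a special arc $e$ is dead and lies on a cycle $Y$ of $H^\circ$. For positive capacities on $H$, let $c_1$ be the least capacity of a cut that $e$ enters. Let $c_2$ be the least capacity of the other cuts, which include $\{s\}$. By Lemma 3, $e$ is dead exactly when $c_1\le c_2$.

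Add a large integer $\Lambda$ to the capacity of every arc of $H$ on $Y$. If $Y$ contains the return arc, it enters every cut entered by $e$ at least twice, and so leaves it at least twice. These cuts gain at least $2\Lambda$, while $\{s\}$ gains $\Lambda$. If $Y$ does not contain the return arc, these cuts gain at least $\Lambda$, while $\{s\}$ gains nothing. In both cases $e$ becomes live.

Making this increase one unit at a time, we find integer capacities $u$ and an arc $f$ such that $e$ is dead under $u$ but live after $u_f$ is raised by one. We have $f\ne e$, because raising $u_e$ leaves $c_1$ unchanged and cannot lower $c_2$.

Let $\tau=u_f$, and let the capacity $\xi>0$ of $f$ vary. As functions of $\xi$, both $c_1$ and $c_2$ have slope one and then slope zero, where either piece may be absent. Hence $g=c_1-c_2$ is monotone and 1-Lipschitz. It is integral at integers, and $g(\tau)\le0<g(\tau+1)$. It follows that $g(\tau)=0$ and $g(\tau+1)=1$, and that
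$$e\text{ is dead}\iff\xi\le\tau.\tag{6}$$
All of these data depend only on $(G,\mathcal A)$.

We now reduce from PARTITION (Karp 1972), with positive integers $w_1,\dots,w_q$ of sum $2B$. Replace $f$ by $q+1$ copies of capacities $\tau w_1,\dots,\tau w_q$ and $\tau$. Multiply all other capacities of $H$ by $B+1$. Replace $e$ by $Q$ copies that share its capacity equally. The first $q$ copies of $f$ cost $w_1,\dots,w_q$, all other arcs cost $B+1$, and the budget is $B$.

An interdiction of cost $B'\le B$ leaves capacity $\tau(1+2B-B')$ on the copies of $f$. By (6), scaled by $B+1$, all copies of $e$ are dead if $B'=B$, and all are live otherwise. Let $m_0=|A|+q$. The optimum is at most $m_0$ if a partition exists, and at least $Q$ if none does. For $Q=m_0^{\lceil2/\varepsilon\rceil}$, the construction has polynomial size, $m\le2Q$, and $m^{1-\varepsilon}<2Q/m_0^2\le Q/m_0$. $\square$

When the number of nodes may grow, neither large numbers nor many special arcs are needed. A *Two-Layer* network has two layers between $s$ and $t$.

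**Proposition 3.** *On Two-Layer networks with a single special arc, located between the two layers, deciding whether the optimum of (1) is zero is strongly NP-complete. Hence no polynomial algorithm achieves any multiplicative guarantee there unless $\mathrm P=\mathrm{NP}$.*

**Proof.** Membership in NP follows from Lemma 1. Take a CLIQUE instance with graph $(V,E)$ and target $k\ge2$, and let $q=\binom k2$. The layers are $V\cup\{a,a'\}$ and $E\cup\{b\}$. Join $s$ to the first layer and the second layer to $t$. Join each vertex to its incident edges, $a$ to the whole second layer, and $a'$ to $b$. The special arc is $(a,b)$. Arc $(s,a)$ has capacity $q$, arcs into $t$ have capacity one, and all other arcs have capacity $|E|+1$. The arcs from $s$ to $V$ cost one, all others cost $k+1$, and the budget is $k$.

Let $E'$ be the set of edges whose two ends are both cut off from $s$. Nodes of $E'$ can be supplied only through $a$, and all other nodes of the second layer can be fully supplied without $a$. If $|E'|\ge q$, every maximum flow sends $q$ units from $a$ to $E'$, so $(a,b)$ is dead. Otherwise $a$ has a spare unit that can supply $b$, so $(a,b)$ is live. The leader can achieve $|E'|\ge q$ exactly when the graph has a $k$-clique. $\square$

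## 5. Single-Level Reformulations

We draw two consequences from Theorem 1: a new linear reformulation, and a linearization of the existing one.

### 5.1. A Mixed-Integer Linear Reformulation for the Pessimistic Problem

System (4) is jointly linear in $\gamma$ and its other variables. We therefore obtain the mixed-integer linear program
$$\min_{\gamma,x,\pi,\beta,z}\Big\{\sum_{a\in\mathcal A}z_a:\ \gamma\in\Gamma,\ \text{(4a)–(4e)}\Big\}.\tag{7}$$
It has $m$ binary variables and $O(n+m)$ continuous variables, constraints, and nonzero coefficients.

**Corollary 2.** *Let $K\ge0$ and $D\ge K+2d+1$. Problems (1) and (7) have the same optimal value for all nonnegative capacities, costs, and budgets if and only if $K\ge h$. In that case they also have the same optimal interdictions.*

**Proof.** If $K\ge h$, then by Theorem 1(ii) the minimum of (7) at each fixed $\gamma$ is $P(\gamma)$. If $K<h$, use Theorem 1(iii) with unit costs and $R=0$. $\square$

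By Proposition 1, the choice $K=\nu(\mathcal A')$ and $D=K+2\nu(\mathcal A)+1$ is always valid, and it requires only two bipartite matchings. The Type 2 test networks of Lopes da Silva et al. (2025), on which their MFNIP method is only a heuristic, have five nodes per layer. For these networks $K=4$ and $D=7$ suffice with any finite capacities.

### 5.2. Bounds for the Direct Reformulation

The direct reformulation of Lopes da Silva et al. (2025) relaxes $z$ to $[0,1]^{\mathcal A}$ in (2) and dualizes. With $\phi_a=0$ for $a\notin\mathcal A$, the dual of this relaxation is
$$
\begin{aligned}
\min\quad&\sum_{a\in A}u_a(1-\gamma_a)\omega_a+\sum_{a\in\mathcal A}\kappa_a-\lambda F(\gamma)\\
\text{s.t.}\quad&\chi_i-\chi_j+\omega_a\ge\phi_a\quad(a=(i,j)\in A),\\
&\kappa_a+\phi_a/M\ge1\quad(a\in\mathcal A),\\
&\chi_s=0,\quad\chi_t=\lambda,\quad\lambda,\omega,\phi,\kappa\ge0.
\end{aligned}\tag{8}
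$$
Their Formulation (13) expresses $F(\gamma)$ through the minimum cut linear program. For fixed $\lambda$, the multipliers of the cut constraints contribute exactly $-\lambda F(\gamma)$ at their optimum, by linear programming duality. The optimal pairs $(\lambda,\omega)$ are thus the same as in (8), with $\eta=-\lambda$ in their notation. Linearizing their reformulation requires bounds on $\eta$ and $\omega$. They report trying $|\mathcal A|$ and $|A|$ without finding a proof, and observing that $|\mathcal A|$ can fail.

**Theorem 5.** *Let $M\ge|\mathcal A|$.*

(i) *For all integer capacities and all $\gamma$, Problem (8) has an optimal solution with $\lambda=Mh$ and $\omega_a\le M(h+2d+1)$ for every arc $a$.*

(ii) *For every $(G,\mathcal A)$ there are integer capacities $u\ge0$ such that every optimal solution of (8) at $\gamma=0$ has $\lambda\ge Mh$.*

**Proof.** For integer capacities, the polytope of maximum flows is integral. Each live special arc therefore carries at least one unit in some maximum flow. Averaging gives a maximum flow $y$ with $y_a\ge1/M$ on all live special arcs, which recovers the known validity of $M\ge|\mathcal A|$. Since dead arcs force $z_a=0$, the relaxation of (2) has value $P(\gamma)$, and so does (8).

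(i) Take the solution built in the proof of Theorem 1(ii), with $K=h$ and $D=h+2d+1$. Set $\lambda=Mh$, $\chi=M\pi$, $\omega=M(\beta+D\gamma)$, and $\kappa=z$, and set $\phi_a=M(1-z_a)$ on $\mathcal A$. This is feasible by (4c) and (4d), and $\omega_a\le MD$ by the definition of $\beta$. Since (4b) is tight, the objective value is $MhF+P(\gamma)-MhF=P(\gamma)$.

(ii) We may assume $h\ge1$. Take $u$ and the integral maximum flow of Lemma 6 for a ladder of order $h$, and let $F$ be its value. Push $1/M$ units along the residual $t$–$s$ path. This gives a feasible flow $x'$ of value $F-1/M$ that carries $1/M$ on every rung.

Now use the capacities $2u$, which have the same live arcs and maximum flow value $2F$. Let $y$ be the averaged flow for $u$ described above. The flow $x'+y$ is feasible for $2u$ and falls short of the maximum by $1/M$. It carries at least $1/M$ on $P(0)+h$ special arcs. Setting $z_a=1$ on these arcs and $z_a=0$ elsewhere satisfies every constraint of (2) except the one on the flow value. By Lagrangian weak duality, every feasible solution of (8) has value at least $P(0)+h-\lambda/M$. An optimal solution has value $P(0)$, so $\lambda\ge Mh$. $\square$

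**Remark 2.** With $M=|\mathcal A|$, the bound $|\eta|\le|\mathcal A|^2$ is valid for all integer capacities, and Example 1 shows that it can be necessary. In that example $|A|=3k+2<k^2$ for $k\ge4$. Hence neither $|\mathcal A|$ nor $|A|$ is a valid bound in general.

## 6. Conclusions and Future Directions

We have shown that one topological invariant governs several aspects of the pessimistic problem. The ladder number is the smallest value of $K$ that makes our linear reformulation exact for all data. It vanishes exactly when reachability always decides activity. For integer capacities it gives the sharp bound on the strong duality multiplier of the threshold model, and it separates the polynomial from the NP-hard cases among the multiples of a fixed network.

These results are theoretical, and we have not tested Formulation (7) computationally. Our sharpness claims concern $K$ in (4) and $\lambda$ in (8). We do not claim that $D$ or the bound on $\omega$ is smallest possible, and arc-specific values could strengthen the linear relaxation. Other natural directions are to refine the ladder number using the interdiction budget and to determine the approximability of the problem when $h=0$ and the treewidth is unbounded.
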